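# Worst-Case Rhythm Retention under a Triple Information Bottleneck: A Sharp Law for I.I.D. Syllables

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeechSplit (Qian et al., 2020) separates content, rhythm and pitch with three bottlenecked encoders. Its theorem states that exact tuning and perfect reconstruction force the rhythm code to determine the rhythm. This is false as stated, and we find how much of it survives. Suppose that the $n$ syllables are i.i.d. over finite alphabets, that the duration law is not uniform, and that content and pitch together have more entropy than rhythm. Let the rhythm encoder and the decoder see $w$ syllables on each side. Under a slightly strengthened form of the SpeechSplit assumptions, the least mutual information between the rhythm and its code, over all global optima, is

$$(1+o(1))\,d\left(\frac{\pi^2}{16}\cdot\frac nw+\frac12\log w\right)$$

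nats as $w\to\infty$, uniformly in $n\ge w$. Here $d$ is the rank of the group generated by the ratios of the duration probabilities. We prove the lower bound and construct autoencoders that attain it. For long utterances and local models with ideal content and pitch codes, a guarantee of order $n/w$ survives a tuning error of $o(1/w)$ nats per syllable, but not one of $\omega(1/w)$.

## 1. Introduction

An information bottleneck offers a way to disentangle speech without labels. AutoVC (Qian et al., 2019) uses one to remove timbre. SpeechSplit (Qian et al., 2020) uses three, and randomly resamples the inputs of two encoders so that only the third sees the true timing. Its Theorem 1 asserts that, when each code has exactly the entropy of its component, every minimizer of the reconstruction loss is disentangled.

However, the rhythm encoder also sees the content, and so does the decoder. The content can therefore serve as a key that encrypts the rhythm. Such a model reconstructs perfectly, but fails when its rhythm code is paired with another utterance. Two things limit the encryption: it must not increase the entropy of the code, and it must fit in the receptive field. How much rhythm do these constraints force the code to reveal?

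In this paper, we answer the question for i.i.d. syllables with a non-uniform duration law, when content and pitch together have more entropy than rhythm. On long utterances, a receptive radius $w$ guarantees $(1+o(1))\pi^2d/(16w)$ nats per syllable, and no more. With two possible durations, this is about $0.617/w$. With an unrestricted receptive field, as in a bidirectional recurrent network, the guarantee is $(1+o(1))\frac d2\log n$ nats for the whole utterance. The original theorem claims an amount linear in $n$.

The worst-case models have ideal content and pitch codes, and their three codes have exactly the joint distribution of the true components. Consequently, stronger resampling does not exclude them. Neither does any penalty on the distribution of the codes that the ideal solution passes.

The proof also solves a problem that does not mention speech. It gives the least information that a random shuffle with displacement at most $w$ must leave about an i.i.d. string, again with the sharp constant.

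## 2. Related Work

**Non-identifiability** Measure-preserving transformations are a known obstacle to unsupervised disentanglement (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Closest to our construction is Example 1 of Wang et al. (2025), where one Gaussian factor flips the sign of another. The codes stay independent and informative, yet editing fails. On the positive side, von Kügelgen et al. (2021) identify the factors that an augmentation leaves invariant, whereas rhythm is the factor that it changes. These works do not determine how much information the worst optimum retains.

**Secrecy and Coding** The view of a keyed bijection as a cipher goes back to Shannon (1949). Ho et al. (2012) study error-free ciphers with perfect secrecy, and Kaspi & Merhav (2013) study zero-delay and causal ones. Our scrambling step uses soft covering (Wyner, 1975). Conservation of surprisal, and groups of probability ratios, appear in the theory of finitary codes (Parry, 1979; Krieger, 1983).

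**Random Permutations** An unrestricted shuffle reveals only the symbol counts. This gives the familiar logarithmic information of permutation channels (Makur, 2020), and it is the origin of our logarithmic term. Han & Niles-Weed (2024) bound divergences of permutation mixtures by eigenvalue products similar to our determinant. Bounded displacement has been studied as a worst-case error model (Langberg et al., 2017). We know of no earlier determination of the term in $n/w$.

**Extremal Polynomials** Our constant comes from a problem of Halász, solved by Lachance, Saff & Varga (1979). We write the extremizer as a product of rotations and delays, as in paraunitary filter banks (Vaidyanathan & Hoang, 1988).

## 3. Background: What a Tuned Bottleneck Conserves

Logarithms are natural unless a base is shown.

**Rhythm** The durations $R=(R_1,\dots,R_n)$ are i.i.d. with a positive, non-uniform law $p$ on a finite set $\mathcal A$.

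**Context** The content and pitch pairs $K_t=(C_t,F_t)$ are i.i.d. on a finite set, and the timbre $V$ takes finitely many values. The variables $C,R,F,V$ are independent. We call $K=(C,F,V)$ the context. The laws of $R_1$, $K_1$ and $V$ are fixed in all limits.

**Charge** Fix $a_0\in\mathcal A$. The ratios $p(a)/p(a_0)$ generate a free abelian group under multiplication. Let $d$ be its rank, and let $x(a)\in\mathbb Z^d$ be the coordinates of $p(a)/p(a_0)$ in a basis. Then $1\le d\le|\mathcal A|-1$, and $d=|\mathcal A|-1$ for almost every $p$. The vectors $x(a)$ include $0$ and generate $\mathbb Z^d$, so $\Sigma=\operatorname{Cov}x(R_1)$ is nonsingular.

The *charge* of a word $r$ is $\sum_t x(r_t)$. Two words of the same length have the same probability exactly when they have the same charge.

## 4. The Rhythm Guarantee

### 4.1 Problem Formulation

As in Qian et al. (2020), the speech is $S=g_s(C,R,F,V)$ and the speaker label is $U=g_u(V)$, with $g_s$ and $g_u$ one-to-one. Let $P=g_p(F,R)$ be the pitch contour and $A$ the random resampling. The model is

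$$Z_c=E_c(A(S)),\quad Z=E_r(S),\quad Z_f=E_f(A(P)),\quad \hat S=D(Z_c,Z,Z_f,U).$$

*Assumption 1:* For every context $k$ and rhythms $r,r'$, some value of $(A(S),A(P))$ has positive probability under both $(k,r)$ and $(k,r')$.

*Assumption 2:* $C$ and $F$ are functions of $A(S)$.

*Assumption 3:* $F$ is a function of $A(P)$.

*Assumption 4:* $H(K_1)>H(R_1)$.

The first three imply the three assumptions of the original paper. For an example, let syllable $t$ be a run of $R_t\in\{2,3,4\}$ frames labelled $(C_t,F_t,V)$, followed by a boundary frame. Let $P$ keep only the labels $F_t$. Let $A$ rescale each run by an independent uniform factor in $[0.5,1.5]$ and round it, using the same factors for $S$ and $P$.

Assumption 4 is additional. If its inequality is strictly reversed, then $I(R;Z)\ge H(R)-H(K)$ by Lemma 1 below, which is linear in $n$ for every receptive field.

An autoencoder is *tuned* if $\hat S=S$ almost surely and

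$$H(Z_c)=H(C),\qquad H(Z)=H(R),\qquad H(Z_f)=H(F).$$

These are the global optima in the original theorem.

Write $Z=(Z_1,\dots,Z_n)$, with arbitrary code alphabets, and let the decoder return an utterance on every input. The autoencoder has *radius $w$* if:

- $Z_t$ depends on $R$ only through the positions within distance $w$ of $t$;
- the $t$-th output duration depends on $Z$ only through the positions within distance $w$ of $t$.

Dependence on the context and on the other codes is unrestricted, and so is dependence on $t$. Taking $w=n$ imposes no restriction. The *guarantee* $G(n,w)$ is the infimum of $I(R;Z)$ over tuned autoencoders of radius $w$.

This quantity measures rhythm conversion. If $Z$ is decoded with the other codes of an independent utterance, the output carries exactly $I(R;Z)$ nats about the target rhythm $R$ (Lemma 1).

### 4.2 The Original Theorem and Its Gap

Let the rhythm encoder exchange $R_1$ and $R_2$ when $C_1$ takes a chosen value, of probability strictly between $0$ and $1$, and let the decoder undo the exchange. With $Z_c=C$ and $Z_f=F$, this autoencoder is tuned, but $Z$ does not determine $R$.

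The gap in the original proof lies between its second and third lemmas. The second concerns functions of $R$ alone. The third applies it to the rhythm code, which is a function of all of $S$.

### 4.3 The Scramble–Route–Scramble Construction

Scrambling disjoint blocks would reveal the charge of every block, which costs order $(\log w)/w$ nats per syllable. To remove the logarithm, we let neighboring blocks exchange symbols.

Fix $m\ge1$, put $\theta=\pi/(4m+2)$, and define, for $|u|\le m$,

$$\beta_u=\cos^{2m+1}\theta\,\sum_{l\ge0}(-1)^l\binom{m+u}{l}\binom{m-u}{l}\tan^{2l+1}\theta.\tag{1}$$

These numbers are positive and sum to one (Lemma 2). For $m=1$ they are $3/8,\,1/4,\,3/8$. If $m\to\infty$ and $u/m\to y$, the series gives $m\beta_u\to\frac\pi4J_0\big(\frac\pi2\sqrt{1-y^2}\big)$, where $J_0$ is the Bessel function.

The rhythm encoder cuts the utterance into blocks of about $w/(m+2)$ syllables and applies three layers.

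**Scramble** Each block passes through a charge-preserving bijection, selected by part of its context.

**Route** A fraction $\beta_u$ of block $i$ moves to block $i+u$, with reflection at the ends of the utterance.

**Scramble** Each new block passes through another charge-preserving bijection, selected by the rest of its context.

Every layer is invertible given the context and preserves $p^n$.

### 4.4 Why Is the Constant $\pi^2/16$?

We first give the intuition. A tuned code reveals the total charge, and a local code can move charge only a bounded distance. Consider the error made in estimating the block charges from $Z$. Its normalized spectrum is at most one. It vanishes at frequency zero, by conservation, and it is a trigonometric polynomial, by locality. Such a spectrum must dip over a range of frequencies, and the dip is information about $R$. The solution of Halász's problem gives the smallest possible dip. The complementary filter is (1), and because its coefficients are positive, it can be realized by moving symbols.

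The formal statement follows.

**Theorem 1.** *In the model of Section 3, under Assumptions 1–4, as $w\to\infty$ and uniformly in $n\ge w$,*

$$G(n,w)=(1+o(1))\,d\left(\frac{\pi^2n}{16w}+\frac12\log w\right).\tag{2}$$

*The lower bound does not need Assumption 4. The upper bound is attained by autoencoders that have $Z_c=C$ and $Z_f=F$, that encode and decode rhythm using only the $K_t$ within distance $w$, and for which $(Z_c,Z,Z_f,U)$ has the law of $(C,R,F,U)$.*

**Corollary 1.** *Let $R$ be i.i.d. with any fixed positive law on a finite set $\mathcal A$, where $|\mathcal A|\ge2$. Consider random permutations $\sigma$, independent of $R$, with $|\sigma(t)-t|\le w$ for all $t$. In the same limit, the infimum of $I(R;R\circ\sigma)$ is given by (2) with $d=|\mathcal A|-1$.*

Both are proved in Appendix A.

For the autoencoders in the upper bound, the converted rhythm $R'$ satisfies $\sum_tI(R_t;R'_t)\le I(R;Z)=o(n)$. By Pinsker's inequality, the expected fraction of correctly converted durations tends to the chance level $\sum_ap(a)^2$.

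## 5. Widening the Information Bottleneck

Exact tuning is an idealization, so we next allow $H(Z)\le H(R)+n\delta$. We keep zero loss, and fix $Z_c=C$ and $Z_f=F$. In addition to radius $w$, we require that rhythm be encoded and decoded using only $V$ and those $K_t$ within distance $w$. Let $G_\delta(n,w)$ be the infimum of $I(R;Z)$ over this class.

**Theorem 2.** *In the setting of Theorem 1, let $w\to\infty$ and $n/(w\log w)\to\infty$.*

*(a) If $\delta w\to0$, then $G_\delta(n,w)\ge(1-o(1))\,\pi^2n/(16w)$.*

*(b) If $\delta w\to\infty$, then $G_\delta(n,w)=o(n/w)$.*

The proof is in Appendix B. The critical tuning error is thus of the order of one nat per receptive field. When $d=1$, part (a) is sharp by Theorem 1. When $d>1$, our bounds for positive $\delta=o(1/w)$ differ by a factor of $d$.

## 6. Conclusion

For i.i.d. syllables under Assumptions 1–4, we have found the leading term of what a tuned triple bottleneck guarantees about rhythm. First, the guarantee is the information that a local code must reveal about a conserved charge. Second, it is inversely proportional to the receptive field on long utterances. Third, it requires the bottleneck to be tuned to within order $1/w$ per syllable.

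These statements concern the worst global optimum. They do not contradict the experiments of Qian et al. (2020), but they show that the objective alone does not explain them. The sharp constant for dependent durations remains open.

## A. Proof of Theorem 1

The proof consists of six lemmas. Lemma 4 is the lower bound and Lemma 6 is the upper bound. Limits are taken as $w\to\infty$ with $m$ fixed. Implied constants may depend on $m$ and on the source, but not on $n$ or $w$.

Write $\langle\cdot\rangle$ for the mean over $\xi\in[-\pi,\pi]$, and put

$$\gamma_m=\cos^{4m+2}\frac{\pi}{4m+2}.$$

Both $m(1-\gamma_m)$ and $m\log(1/\gamma_m)$ tend to $\pi^2/8$ as $m\to\infty$. We use three known facts.

**(F1)** Lachance, Saff & Varga (1979) proved the following. If a polynomial $a$ of degree at most $N$ satisfies $a(1)=0$ and $|a|\le1$ on the unit circle, then $|a(0)|\le\cos^{N+1}\frac{\pi}{2N+2}$.

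Let $s$ be a trigonometric polynomial of degree at most $2m$, with $0\le s\le1$ and $s(0)=0$. Applying their result to the outer Fejér–Riesz factor of $s$ gives $\exp\langle\log s\rangle\le\gamma_m$. Szegő's theorem (Grenander & Szegő, 1958) then gives

$$\inf_\psi\langle|\psi(e^{\mathrm i\xi})|^2s\rangle=\exp\langle\log s\rangle\le\gamma_m,$$

where $\psi$ ranges over polynomials with $\psi(0)=1$.

**(F2)** For an integer-valued random vector $X$ and any estimator $g(T)$,

$$H(X\mid T)\le\tfrac12\log\det\big(2\pi e\,[\operatorname{Cov}(X-g(T))+\mathrm{Id}/12]\big).$$

This follows by adding uniform noise on the unit cube and applying the Gaussian maximum-entropy bound.

**(F3)** The charge $N$ of $b$ i.i.d. symbols has entropy $h_b+o(1)$, where $h_b=\frac12\log\det(2\pi e\,b\Sigma)$.

The upper bound is (F2). For the lower bound, the local limit theorem (Bhattacharya & Rao, 1976, §22) states that $b^{d/2}P_N(y)-\phi_\Sigma((y-\mathbb EN)/\sqrt b)\to0$ uniformly in $y\in\mathbb Z^d$. Here $P_N$ is the mass function of $N$, and $\phi_\Sigma$ is the centered Gaussian density. Hence $-\log(b^{d/2}P_N(N))$ is bounded below and converges in law to the Gaussian surprisal. Fatou's lemma gives the bound.

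### A.1 The Structure of an Optimum

**Lemma 1.** *In a tuned autoencoder of radius $w$, the code $Z$ is independent of $K$. There are maps $E_k,D_k$ of radius $w$ with $Z=E_K(R)$ and $R=D_K(Z)$. The charge of $R$ is a function of $Z$.*

*Conversion with an independent context $K'$ produces the rhythm $R'=D_{K'}(Z)$. Given $Z$, the rhythms $R$ and $R'$ are i.i.d., and the converted utterance has mutual information $I(R;Z)$ with $R$.*

*Proof.* Zero loss and tuning give

$$H(S)\le H(Z_c,Z,Z_f,U)\le H(Z_c)+H(Z)+H(Z_f)+H(U)=H(S).$$

Thus the four variables are independent, and each is a function of $S$.

By Assumption 1, $(Z_c,Z_f)$ takes the same value at $(k,r)$ and at $(k,r')$. So $(Z_c,Z_f,U)$ is a function of $K$. Its entropy is $H(K)$, so this function is one-to-one. Hence $Z$ is independent of $K$, and the encoder and decoder define $E_k$ and $D_k$.

Each $E_k$ is injective. For every $z$ in the support of $Z$ and every $k$, therefore,

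$$\Pr[Z=z]=\Pr[Z=z\mid K=k]=p^n(D_k(z)).$$

So $Z$ determines $p^n(R)$, and with it the charge.

Finally, $Z,K,K'$ are independent, which makes $D_K(Z)$ and $D_{K'}(Z)$ conditionally i.i.d. The pair $(K',Z)$ has the law of $(K,Z)$, so the converted utterance is a one-to-one function of it. Its information about $R$ is $I(R;K',Z)=I(R;Z)$. ∎

### A.2 The Routing Weights

**Lemma 2.** *The weights (1) are positive and symmetric, and they sum to one. With $\hat\beta(\xi)=\sum_u\beta_ue^{\mathrm iu\xi}$, we have $\langle\log(1-\hat\beta^2)\rangle\ge\log\gamma_m$.*

*Proof.* Let $Q$ be the rotation of the plane by $\theta$, and define polynomials $a,c$ by

$$\binom{a(z)}{c(z)}=\big(Q\operatorname{diag}(1,z)\big)^{2m}Q\binom10.$$

On the unit circle, $|a|^2+|c|^2=1$. Also $c(1)=\sin((2m+1)\theta)=1$ and $a(0)^2=\gamma_m$.

Expand the product as a sum over paths between the two coordinates. A path contributing to $z^k$ in $c$ switches coordinate $2l+1$ times, for some $l$, and spends $k$ of the $2m$ delays in the second coordinate. Its delays there form $l$ positive runs and a final run that may be empty, which gives $\binom kl$ choices. In the same way, the first coordinate gives $\binom{2m-k}l$ choices. Each path has weight $(-1)^l\cos^{2m+1}\theta\,\tan^{2l+1}\theta$. So $\beta_u$ is the coefficient of $z^{m+u}$ in $c$, and the weights sum to one.

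Symmetry is visible in (1). Since $\cos\theta\ge1-2\theta/\pi$, we have $\tan\theta\le\pi/(4m)$. Consecutive terms of (1) therefore have ratio at most $m^2\tan^2\theta\le\pi^2/16<1$ in absolute value. The alternating sum is positive.

Lastly, $1-\hat\beta^2=|a|^2$ on the circle, and Jensen's formula gives $\langle\log|a|^2\rangle\ge\log a(0)^2$. ∎

### A.3 The Lower Bound

**Lemma 3.** *Let $f(R_1)$ be a vector with mean zero and identity covariance. For a set $B$ of $b$ positions, put $X=b^{-1/2}\sum_{t\in B}f(R_t)$. Uniformly over discrete random variables $T$,*

$$I(R_B;T)\ge\tfrac12\,\mathbb E\big|\mathbb E[X\mid T]\big|^2-O(b^{-1/2}).$$

*Proof.* Since $f$ is bounded, its log moment generating function has bounded third derivatives. Hence, for all $\lambda$,

$$\log\mathbb Ee^{\lambda\cdot X}\le|\lambda|^2/2+O(|\lambda|^3/\sqrt b).$$

Take $\lambda=\mathbb E[X\mid T=t]$. The variational formula for relative entropy gives

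$$\mathrm{KL}(P_{R_B\mid T=t}\,\|\,p^b)\ge|\lambda|^2-\log\mathbb Ee^{\lambda\cdot X}\ge|\lambda|^2/2-O(|\lambda|^3/\sqrt b).$$

Average over $t$, using $\mathbb E|\mathbb E[X\mid T]|^3\le\mathbb E|X|^3=O(1)$. ∎

**Lemma 4.** *For each fixed $m$,*

$$G(n,w)\ge(1-o(1))\,\frac d2\Big(m(1-\gamma_m)\frac nw+\log w\Big).$$

*Proof.* Put $b=\lceil w/m\rceil$ and $q=\lceil n/b\rceil$. Cut the positions into consecutive blocks $B_1,\dots,B_q$ of length $b$, except that the first may be shorter. Let $T_i=(Z,R_{B_1},\dots,R_{B_{i-1}})$. The blocks are independent, so

$$I(R;Z)=\sum_iI(R_{B_i};T_i).\tag{3}$$

Take $f=\Sigma^{-1/2}(x-\mathbb Ex(R_1))$, and let $X_i$ be one fixed coordinate of $b^{-1/2}\sum_{t\in B_i}f(R_t)$. Define

$$Y_i=X_i-\mathbb E[X_i\mid Z],\qquad s(\xi)=\frac1q\,\mathbb E\Big|\sum_jY_je^{\mathrm ij\xi}\Big|^2.$$

We check the hypotheses of (F1).

First, $0\le s\le1$. The $X_i$ are independent with variance at most one, and conditioning reduces the mean variance.

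Second, $s(0)=0$, because $\sum_iX_i$ is a function of $Z$ by Lemma 1.

Third, $s$ has degree at most $2m$. Let $X'_j$ be computed from $R'$ in place of $R$. By Lemma 1,

$$\mathbb EY_iY_j=\mathbb EX_iX_j-\mathbb EX_iX'_j.$$

The variable $X'_j$ depends only on $K$, $K'$ and the durations within distance $2w$ of $B_j$. If $|i-j|>2m$, these do not include $B_i$, so both terms vanish.

Now let $v_i=\mathbb E\operatorname{Var}(X_i\mid T_i)$, and set $Y_i=0$ outside $1,\dots,q$. For a polynomial $\psi$ with $\psi(0)=1$, the sum $\sum_l\psi_lY_{i-l}$ equals $X_i$ minus a function of $T_i$. By Parseval's identity,

$$\sum_{i=1}^qv_i\le\sum_{i\in\mathbb Z}\mathbb E\Big|\sum_l\psi_lY_{i-l}\Big|^2=q\langle|\psi|^2s\rangle.\tag{4}$$

So $\sum_iv_i\le q\gamma_m$ by (F1).

For a full block, $\mathbb E(\mathbb E[X_i\mid T_i])^2=1-v_i$. Summing over the $d$ coordinates, Lemma 3 shows that the terms $1<i<q$ of (3) total at least

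$$\tfrac d2\big(q(1-\gamma_m)-2\big)-O(q/\sqrt b).$$

The variable $T_q$ determines the charge of the last block. By (F3), the last term of (3) is at least $\frac d2\log b-O(1)$. Since $q\ge(1-o(1))mn/w$, the lemma follows. ∎

### A.4 The Upper Bound

**Lemma 5.** *Let $Y_1,\dots,Y_q$ take values in finite sets, each partitioned into classes. Let the keys $T_i$ have mass functions $\mu_i$ on finite sets, and be independent of one another and of $Y$. Suppose that $\varphi_i$ takes at most $L_i(y)$ values on the class of $y$. Then there are class-preserving bijections $\sigma_{i,t}$ such that*

$$I\big(Y;\,(\varphi_i(\sigma_{i,T_i}Y_i))_i\;\big|\;\text{classes of }Y\big)\le\sum_i\mathbb E\log\big(1+L_i(Y_i)\mu_i(T_i)\big).$$

*Proof.* Fix $i$ and $y$. Let $\nu$ be the law of $\varphi_i$ at a uniform element of the class of $y$. Put $a_t=\varphi_i(\sigma_{i,t}y)$, and let $\nu_y$ be the law of $a_{T_i}$.

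Given $Y$, the outputs are independent, and $\nu$ depends only on the class. The conditional information is therefore at most the sum over $i$ of $\mathrm{KL}(\nu_y\|\nu)$, averaged over $y=Y_i$.

Choose all the bijections independently and uniformly. Then the $a_t$ are i.i.d. with law $\nu$, so

$$\mathbb E\frac{\nu_y(a_t)}{\nu(a_t)}\le1+\mu_i(t)\,\mathbb E\frac1{\nu(a_t)}\le1+\mu_i(t)L_i(y).$$

We have $\mathrm{KL}(\nu_y\|\nu)=\sum_t\mu_i(t)\log\frac{\nu_y(a_t)}{\nu(a_t)}$. Jensen's inequality gives the claim on average over the bijections, and hence for some choice of them. ∎

**Lemma 6.** *For each fixed $m$, there are tuned autoencoders of radius $w$, with the properties listed in Theorem 1, such that*

$$I(R;Z)\le(1+o(1))\,\frac d2\Big((m+2)\log\frac1{\gamma_m}\cdot\frac nw+\log w\Big).$$

*Proof.*

**Step 1: the layers.** Put $b=\lfloor w/(m+2)\rfloor$ and $q=\lfloor n/b\rfloor\ge m+2$. Use $q$ blocks of length $b$, and append the $n-qb$ leftover positions to the last block. Choose integers $b_u=b_{-u}$ that sum to $b$, with $b_u/b\to\beta_u$.

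The routing sends $b_u$ fixed positions of block $i$ to block $i+u$. An index $j\le0$ is read as $1-j$, and an index $j>q$ as $2q+1-j$. Let $b\,\Pi_{ij}$ be the number of positions sent from $i$ to $j$ in this way.

For $0\le l<q$, the vectors $(\cos(\pi l(i-\frac12)/q))_i$ are orthogonal and invariant under both reflections. They are therefore eigenvectors of $\Pi$, with eigenvalues $\lambda(\pi l/q)$, where

$$\lambda(\xi)=\sum_u\frac{b_u}b\,e^{\mathrm iu\xi}.$$

So $\Pi$ is symmetric, and each block receives $b$ positions. The leftover positions stay in the last block. Let $b_{ij}$ be the resulting counts. They have order $b$ when $|i-j|\le m$, and vanish otherwise.

Choose $\eta>0$ with $(1-\eta)H(K_1)>H(R_1)$. In each block, the first fraction $\eta$ of the $K_t$ keys the first scrambling layer, and the remainder keys the second. Each layer is a bijection that preserves $p^n$. Thus $Z\sim p^n$ for every context. Both the encoder and its inverse have radius at most $(m+2)b\le w$, in all of their inputs. Assumptions 2 and 3 allow $Z_c=C$ and $Z_f=F$, so the autoencoder is tuned.

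**Step 2: reduction to charges.** Let $J_{ij}$ be the charge routed from block $i$ to block $j$. The output of the first layer has law $p^n$, so the $J_{ij}$ are independent, each being the charge of $b_{ij}$ i.i.d. symbols. The block charges of $R$ and $Z$ are

$$N_i=\sum_jJ_{ij},\qquad M_j=\sum_iJ_{ij}.$$

Let $\bar R$ be the word after routing. Then $R\to\bar R\to Z$ is a Markov chain, and $M$ is a function of each of $\bar R$ and $Z$. Consequently,

$$I(R;Z)=I(N;M)+I(R;M\mid N)+I(R;Z\mid M)\le I(N;M)+I(R;J\mid N)+I(\bar R;Z\mid M).$$

Apply Lemma 5 to the last two terms, with classes defined by charge. In the first layer, $\varphi_i$ lists the routed charges, so $L_i=b^{O(1)}$. In the second, $\varphi_i$ is the identity, and $L_i(y)$ is at most the reciprocal of the probability of $y$.

By Hoeffding's inequality and the choice of $\eta$, in both cases $L_i\mu_i(T_i)\le e^{-cb}$ outside an event of probability $O(e^{-cb})$, for some $c>0$. On that event, $\log(1+L_i\mu_i(T_i))=O(b)$. Hence

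$$I(R;Z)\le I(N;M)+o(q).\tag{5}$$

**Step 3: Gaussian comparison.** Regard the pairs $e=(i,j)$ with $|i-j|\le m$ as the edges of a bipartite graph. The edges $(i,i)$ and $(i+1,i)$ form a spanning path. Call the other edges *chords*, and order them. Each chord closes a cycle with the path, of length at most $2m+2$.

Let $W=(N_1,\dots,N_q,M_1,\dots,M_{q-1})$, which also determines $M_q$. The linear map $J\mapsto(W,\text{chord charges})$ has determinant $\pm1$, since the charges on the path can be recovered one at a time by subtraction. Therefore

$$H(W)=\sum_eH(J_e)-\sum_{\text{chords }e}H(J_e\mid W,\text{earlier chords}).\tag{6}$$

Let $J^*$ be Gaussian, with the mean and covariance of $J$. Equation (6) also holds for $J^*$, with differential entropy $h$. We compare the two versions term by term.

By (F3), $H(J_e)=h(J_e^*)+o(1)$.

For a chord $e$, the Gaussian conditional covariance has the form $v_e\Sigma$. It is also the error covariance of the linear regression of $J_e$ on the corresponding discrete variables. Conditioning on all other chords can only decrease it. After that conditioning, the only freedom left is an alternating perturbation around the cycle of $e$. Reading off the Gaussian precision along this direction gives

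$$v_e\ge\Big(\sum_{e'\in\text{cycle}}1/b_{e'}\Big)^{-1}\ge c'b$$

for some $c'>0$. By (F2), each chord term in (6) is at most its Gaussian counterpart plus $O(1/b)$. There are $O(q)$ edges, so

$$H(W)\ge h(W^*)-o(q).\tag{7}$$

**Step 4: the determinant.** Let $\Lambda$ be the matrix $\begin{pmatrix}\mathrm{Id}&\Pi\\ \Pi&\mathrm{Id}\end{pmatrix}$ with its last row and column deleted. The leftover positions only add variance, so $\operatorname{Cov}W^*\succeq\Lambda\otimes b\Sigma$.

Before the deletion, the matrix has eigenvalues $1\pm\lambda(\pi l/q)$. Exactly one of them is zero, and its unit eigenvector has entries $\pm(2q)^{-1/2}$. The adjugate formula gives

$$\det\Lambda=\frac1q\prod_{l=1}^{q-1}\big(1-\lambda(\pi l/q)^2\big)=\prod_{l=1}^{q-1}\rho(\pi l/q),\qquad\rho(\xi)=\frac{1-\lambda(\xi)^2}{4\sin^2(\xi/2)}.$$

The second equality uses $\prod_{l=1}^{q-1}4\sin^2\frac{\pi l}{2q}=q$.

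The function $\rho$ is a trigonometric polynomial of bounded degree. It converges uniformly to $\rho_\infty=(1-\hat\beta^2)/(4\sin^2(\xi/2))$. Since all $\beta_u>0$, this limit is strictly positive, including at $\xi=0$, where it equals $\sum_uu^2\beta_u$.

As $\langle\log(4\sin^2(\xi/2))\rangle=0$, Lemma 2 gives $\langle\log\rho_\infty\rangle\ge\log\gamma_m$. Comparing the sum with the integral of the smooth even function $\log\rho_\infty$, we get

$$\log\det\Lambda\ge q\log\gamma_m-o(q)-O(1).$$

Now $h(W^*)\ge(2q-1)h_b+\frac d2\log\det\Lambda$. By (F3), $H(N)+H(M)\le2qh_b+o(q)+O(1)$. Together with (7), this yields

$$I(N;M)\le h_b+\frac d2\,q\log\frac1{\gamma_m}+o(q)+O(1).$$

The lemma follows from (5), since $q\le(1+o(1))(m+2)n/w$ and $h_b=\frac d2\log w+O(1)$. ∎

Theorem 1 follows from Lemmas 4 and 6 by letting $w\to\infty$ and then $m\to\infty$.

For Corollary 1, redefine $x(a_0)=0$ and let the other $x(a)$ be the standard basis of $\mathbb Z^{|\mathcal A|-1}$. The charge then records the symbol counts. With $K=\sigma$ and $Z=R\circ\sigma$, the code is independent of $K$, has a local inverse, and determines the charge. These are the only properties that Lemma 4 uses. In Lemma 6, use independent uniform shuffles of the blocks as the scrambling layers. Both error terms in Step 2 are then zero.

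## B. Proof of Theorem 2

### B.1 A Slightly Wider Bottleneck

We may take $V$ to be constant. Indeed, $I(R;Z)\ge I(R;Z\mid V)-H(V)$. The excesses $H(Z\mid V=v)-H(R)$ are nonnegative with mean at most $n\delta$, so each is $O(n\delta)$.

Given $K$, the code is in bijection with $R$. Hence $I(Z;K)=H(Z)-H(R)\le n\delta$.

Fix $m$, put $b=\lceil w/m\rceil$, and use $q=\lfloor n/b\rfloor$ full blocks. Let $f$ be $\log p$, centered and scaled to variance one. Define $X_i$, $Y_i$ and $s$ as in Lemma 4. Lemma 3 and equation (4) give

$$I(R;Z)\ge\frac q2\big(1-\langle|\psi|^2s\rangle-o(1)\big)\tag{8}$$

for each fixed polynomial $\psi$ with $\psi(0)=1$.

Every subsequence has a further subsequence along which $s$ converges weakly to some $s_\infty$ with $0\le s_\infty\le1$. We show that $s_\infty$ is a trigonometric polynomial of degree at most $2m$ that vanishes at zero. Part (a) then follows from (8) and (F1), on letting $m\to\infty$.

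**Local independence.** Fix $L$. Let $\Omega$ be a union of $L$ consecutive blocks, and let $\Omega_r$ be the set of positions within distance $rw$ of $\Omega$.

The $K_t$ are independent, so $I(Z;K_B)$ sums to at most $n\delta$ over any family of disjoint sets $B$. The sets $\Omega_5$ split into a bounded number of such families. The average of $I(Z;K_{\Omega_5})$ over $\Omega$ is thus $O(\delta w)=o(1)$. After discarding $o(q)$ windows, it is $o(1)$ uniformly. Fix a remaining window.

Obtain $\tilde K$ from $K$ by redrawing the symbols in $\Omega_1$, and put $\tilde R=D_{\tilde K}(Z)$. Then $\tilde R=R$ outside $\Omega_2$. Call two laws *close* if their total variation distance is $o(1)$. By Pinsker's inequality, $(Z,K_{\Omega_5},\tilde K_{\Omega_5})$ is close to the law in which $Z$ is independent of the two contexts. Therefore

$$(Z,K_{\Omega_5},\tilde K_{\Omega_5})\ \text{ is close to }\ (Z,\tilde K_{\Omega_5},K_{\Omega_5}).\tag{9}$$

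Let $R'$ be a conditionally independent copy of $R$ given $Z$. The word $\tilde R_\Omega$ depends only on $Z$ and the redrawn symbols, so it is also conditionally independent of $R$. By (9), $(Z,\tilde R_\Omega)$ is close to $(Z,R_\Omega)$. Hence

$$(R,\tilde R_\Omega)\ \text{ is close to }\ (R,R'_\Omega).\tag{10}$$

**The degree.** For blocks $i,j$ in $\Omega$ with $|i-j|>2m$, the sum $\tilde X_j$ computed from $\tilde R$ is independent of $X_i$. By (10), $(X_i,X'_j)$ is close to the product of its marginals. Both variables have bounded fourth moments, so $\mathbb EY_iY_j=-\mathbb EX_iX'_j=o(1)$.

All these covariances are bounded by one, so the discarded windows are negligible when we average. Since $L$ is arbitrary, the Fourier coefficients of $s_\infty$ vanish beyond degree $2m$.

**The zero.** Let $\mathcal E$ be the event that $E_{\tilde K}(\tilde R)=Z$. Outside $\Omega_3$, this equality is automatic. Inside $\Omega_3$, it is a condition on $(Z,\tilde K_{\Omega_5})$ that always holds with $K$ in place of $\tilde K$. So $\Pr[\mathcal E]\to1$ by (9).

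For fixed $K$ and $\tilde K$, the map $R\mapsto\tilde R$ is injective on $\mathcal E$. Put $\Gamma=\log(p^n(\tilde R)/p^n(R))$. Injectivity gives $\mathbb E[1_{\mathcal E}e^\Gamma]\le1$, and thus $\Pr[\Gamma>y]\le e^{-y}+o(1)$. The variable $\Gamma$ is a function of the triple in (9), and changes sign under the exchange. The same bound therefore holds for $-\Gamma$, and $\Gamma/\sqrt b\to0$ in probability.

Let $\Xi=b^{-1/2}\sum_{t\in\Omega_2\setminus\Omega}f(R_t)$, and define $\tilde\Xi$ from $\tilde R$. With the sum running over the blocks of $\Omega$, we have shown that

$$\sum_i(X_i-\tilde X_i)-(\tilde\Xi-\Xi)\to0\quad\text{in probability}.$$

Here $\mathbb E\Xi^2\le4m$, and the law of $\tilde\Xi$ is close to that of $\Xi$ by (9). For every constant $c$, (10) now gives

$$\mathbb E\min\Big\{c,\Big(\sum_i(X_i-X'_i)\Big)^2\Big\}\le16m+o(1).$$

Bounded fourth moments let us remove the truncation. The untruncated expectation is $2\,\mathbb E(\sum_iY_i)^2$. Averaging over windows, the Fourier coefficients $c_l$ of $s_\infty$ satisfy

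$$\sum_{|l|<L}(L-|l|)\,c_l\le8m.$$

Divide by $L$ and let $L\to\infty$. This gives $s_\infty(0)\le0$, so $s_\infty(0)=0$. ∎

### B.2 A Much Wider Bottleneck

Fix $\tau\ge1$. Put $b=\lfloor w/3\rfloor$ and $q=\lfloor n/b\rfloor$, and append the leftover positions to the last block. Split the context of each block into two keys, as in Lemma 6.

We construct a code with $H(Z)\le H(R)+O_\tau(q)$ and $I(R;Z)\le cq/\tau+o(q)$, where $c$ does not depend on $\tau$. If $\delta w\to\infty$, this code is eventually admissible for every fixed $\tau$, which proves (b).

**The code.** Group the words $y$ of a block by the value $j=\lceil-\log_2\Pr[y]\rceil$. Since $p$ is not uniform, the Berry–Esseen theorem shows that each group has probability $O(b^{-1/2})$. It therefore has $O(2^j/\sqrt b)$ members. So we can map words injectively to bit strings of length

$$\ell(y)=\lceil-\log_2\Pr[y]\rceil-\lfloor\tfrac12\log_2b\rfloor+c_0,$$

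for a constant integer $c_0$. Let $\ell_i$ be the length for block $i$. Choose $\kappa>0$ so small that $\ell_i\ge\kappa b$ always holds for large $b$, and $H(R_1)+\kappa\log2<(1-\eta)H(K_1)$.

The atoms of a first key are exponentially small in $b$. A function of that key can thus approximate any law on the integers in $[0,\kappa b]$, with exponentially small total variation error. Apply this to a rounded and clipped Gaussian of mean $\kappa b/2$ and variance $\tau^2b$. We obtain i.i.d. integers $\Delta_1,\dots,\Delta_{q-1}\in[0,\kappa b]$ with

$$\operatorname{Var}\Delta_i=(1+o(1))\tau^2b,\qquad H(\Delta_i)=\tfrac12\log(2\pi e\tau^2b)+o(1).$$

Put $\Delta_0=\Delta_q=0$. Move the last $\Delta_i$ bits of string $i$ to the front of string $i+1$. The new lengths are $\ell'_i=\ell_i-\Delta_i+\Delta_{i-1}$.

Finally, apply to each string a length-preserving bijection selected by the second key. Store the result as the code symbol at the first position of its block, and leave the other positions blank. Encoding and decoding use only adjacent blocks, so the radius is at most $3b\le w$.

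**Its entropy.** By (F2), $H(\ell'_i)\le\frac12\log b+O_\tau(1)$. Since $\sum_i\ell'_i=\sum_i\ell_i$,

$$H(Z)\le\sum_iH(\ell'_i)+\log2\cdot\sum_i\mathbb E\ell_i\le H(R)+O_\tau(q).$$

**Its information.** Apply Lemma 5 with classes defined by length. We have $\ell'_i\le\ell_i+\kappa b$, so the choice of $\kappa$ and Hoeffding's inequality give $I(R;Z\mid\ell')=o(q)$.

Given $R$, the vector $\ell'$ is in bijection with $\Delta$. Hence $H(\ell'\mid R)=(q-1)H(\Delta_1)$.

The matrix $\operatorname{Cov}\ell'+\mathrm{Id}/12$ is at most $c_1b\,\mathrm{Id}$ plus $\operatorname{Var}\Delta_1$ times the Laplacian of a path on $q$ vertices. Here $c_1$ does not depend on $\tau$. The Laplacian has eigenvalues $4\sin^2\frac{\pi l}{2q}$ for $0\le l<q$. Writing $\varepsilon=\sqrt{c_1}/\tau$, (F2) gives

$$I(R;\ell')\le\frac12\sum_{l=0}^{q-1}\log\Big(\varepsilon^2+4\sin^2\frac{\pi l}{2q}\Big)+o(q)+O_\tau(\log b).$$

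The summand increases with $l$, so the sum is at most

$$q\,\big\langle\log(\varepsilon^2+4\sin^2(\xi/2))\big\rangle=2q\operatorname{arsinh}(\varepsilon/2)\le q\varepsilon.$$

Since $\log b=o(q)$, we conclude that $I(R;Z)=I(R;\ell')+I(R;Z\mid\ell')\le q\varepsilon/2+o(q)$. ∎
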